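# Clustering for Every Feature Weighting at Once: Polynomial-Size Pareto Sets for $k$-means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature-weighted and sparse variants of $k$-means, such as the Lasso Weighted $k$-means ($LW$-$k$-means) of Chakraborty and Das, judge a partition by its $p$ within-cluster dispersions, one for each feature. Their statistical theory concerns a global optimum that their algorithms need not reach. For fixed $k$ and $\epsilon$, we compute in deterministic polynomial time a list of partitions with the following property: every partition of the data is matched by a member of the list, within a factor $1+\epsilon$, on all $p$ features simultaneously. The data and the dimension are arbitrary, and features may be real, categorical, kernelized or valued in any finite metric space. A single list therefore serves every monotone weighting criterion and the entire regularization path of $LW$-$k$-means. For real features and input length $N$, the list has size $f(k,\epsilon)N^{O(k/\epsilon^2)}$, and we prove that this exponent is optimal up to a constant factor. Under the Exponential Time Hypothesis, the exponent of the running time must grow linearly in $k$ even for a single $LW$-$k$-means objective.

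## I. Introduction

Clustering divides $n$ observations into $k$ homogeneous groups, and $k$-means does so by minimizing the total within-cluster spread. When the number $p$ of features is large, many of them say nothing about the groups. A long line of work, from SYNCLUS [2] through $WK$-means [3] to sparse $k$-means [4], [5], therefore learns feature weights together with the partition. Chakraborty and Das [1] put a lasso penalty on these weights. Their $LW$-$k$-means assumes no model for the data, and it retains a feature exactly when the within-cluster dispersion of that feature is below a threshold.

What is proved about these methods differs from what is computed. The consistency theorems [1], [6] describe a global optimizer, whereas the algorithms are alternating heuristics. In [1], runs are seen to get trapped after a poor initialization, and the regularization paths are averaged over restarts. That paper also asks for an extension to other dissimilarities.

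All these methods see a partition $\sigma$ only through its vector of dispersions $D(\sigma)=(D_1(\sigma),\dots,D_p(\sigma))$. We show that every trade-off among these $p$ quantities can be approximated at once, in time polynomial in $p$.

### A. Relation to Prior Works

Ordinary $k$-means is NP-hard already for $k=2$ [7], and has approximation schemes for fixed $k$ [8], [9]. These treat one sum of dispersions with known weights. Cohen *et al.* [10] showed that $O(k/\epsilon^2)$ rescaled features preserve such a sum. For real features, this suggests handling an unknown weighted sum by enumerating sets of features. That route gives no control of individual dispersions, on which feature selection depends.

Approximate Pareto sets were studied by Papadimitriou and Yannakakis [11], whose general bound is $(N/\epsilon)^{O(p)}$ for $p$ objectives. Arutyunova *et al.* [12] treat clustering with two objectives. Chakrabarty *et al.* [13] consider several metrics, but there the centers are shared and the assignment may change with the metric. Here the partition is shared.

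The closest algorithmic precedents are the approximation schemes for Closest String [14], [15] and their extension by Fomin *et al.* [16] to binary low-rank approximation. They minimize the largest of many Hamming distances. We borrow their strategy of guessing the difficult positions and rounding a linear program on the others. Our setting has no finite alphabet and no common scale, and each feature has its own unknown centers and its own unknown target value.

We also use the perceptron covering argument of Zhang [17], determinant maximization as in optimal design and volumetric spanners [18], [19], and the method of conditional expectations [20]. Table I places the result in context. To our knowledge, even the existence of a polynomial-size Pareto set was not known.

**Table I. Guarantees for a fixed number of clusters**

| Reference | Quantity controlled | Global guarantee in polynomial time |
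|---|---|---|
| [1], [3], [4] | One criterion with learned weights | No |
| [9], [10] | One sum with known weights | Yes |
| [12] | Two objectives | Yes |
| [14]–[16] | The largest of many Hamming distances | Yes |
| This paper | Each of $p$ dispersions, in arbitrary metrics | Yes |

### B. Summary of Our Contributions

Theorem III.1 computes an approximate Pareto set in polynomial time. Theorem III.2 deduces global guarantees for $LW$-$k$-means along its whole regularization path, including a certificate that a feature has weight zero in every global minimizer. Theorem V.1 shows that the exponent $k/\epsilon^2$ of the list size is optimal for real features. The exponent of our running time is thus optimal up to a factor $O(\log(k/\epsilon))$. Theorem V.2 shows that learning the weights is harder than ordinary $k$-means.

### C. Two Motivating Examples

Weighted sums do not reveal all the trade-offs. Let $k=2$ and $M\gg m$. Place $M$ points at $(1,1)$, $M$ at $(-1,-1)$ and $2m$ at $(1,-1)$. Every weighted sum of dispersions is minimized by attaching the whole third group to one of the others, which gives $D\approx(0,8m)$ or $D\approx(8m,0)$. Splitting the third group evenly gives $D\approx(4m,4m)$. Of these three partitions, only the last brings both features below the threshold $6m$.

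The analogue of our theorem for *between*-cluster sums of squares is false. For each pair $i<i'$, take a feature equal to $1$ at point $i$, $-1$ at point $i'$ and $0$ elsewhere. For $k=2$, its between-cluster sum of squares is positive exactly when $i$ and $i'$ are separated. A list that retains any positive fraction of every such sum must contain all $2^{n-1}-1$ partitions.

## II. Background

### A. Some Preliminary Concepts

To *guess* an object means to run through all its possible values, discarding those for which a later step is undefined. We write $A'$ for a transpose and $f$ for an unspecified computable function. Constants in $O(\cdot)$ are absolute. The next two lemmas are proved in the Appendix.

**Lemma II.1.** *Let $\mathcal A$ be a finite set of vectors in an inner product space, and let $R,\gamma>0$. One can list at most $(2|\mathcal A|+1)^{3R/\gamma^2}$ vectors so that, whenever $\|u\|^2\le R$, some listed $\hat u$ satisfies*
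$$|\langle u-\hat u,a\rangle|\le\gamma\|a\|\qquad\text{for all }a\in\mathcal A .$$
*If the input is rational, so is the list.*

**Lemma II.2.** *Let the random variable $Y$ take values in an interval of length $2\theta$. If $t>0$ and $\gamma=8t\theta^2\le1$, then $\mathbb E e^{tY^2}\le\exp\{t(1+\gamma)\mathbb EY^2\}$.*

### B. The Setup and Notations

Feature $l$ of observation $i$ is a point $x_{i,l}$ of a space $M_l$. This space carries a dissimilarity $d_l$ such that $\sqrt{d_l}$ is a metric. Let $2\le k\le n$. For an assignment $\sigma:\{1,\dots,n\}\to\{1,\dots,k\}$ and centers $z\in M_l^k$, put
$$F_l(\sigma,z)=\sum_{i=1}^n d_l(x_{i,l},z_{\sigma(i)}),\qquad D_l(\sigma)=\min_{z\in M_l^k}F_l(\sigma,z).$$
Empty clusters may be filled without increasing any $D_l$. We consider two kinds of input, of length $N\ge np$ bits.

- **Real features:** $M_l=\mathbb R$, $d_l(x,z)=(x-z)^2$, and the data are rational.
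- **Metric features:** each $M_l$ is finite and $d_l$ is a table of rationals.

The square root of a metric is a metric. The second case therefore includes every finite metric and its square, and in particular absolute differences and categorical mismatches.

In both cases one can compute rationals $0<\tau<\Lambda$, with $\log(\Lambda/\tau)\le N^{O(1)}$, such that every $D_l(\sigma)$ lies in $\{0\}\cup[4\tau,\Lambda]$. Indeed, a positive dispersion is at least the smallest positive table entry, or half the smallest squared gap between distinct real values.

**Definition II.1.** The assignment $\sigma$ *$\epsilon$-dominates* $\sigma^*$ if
$$D_l(\sigma)\le(1+\epsilon)D_l(\sigma^*)\qquad\text{for every }l=1,\dots,p.$$
A list $\mathcal L$ is an *$\epsilon$-Pareto set* if every assignment is $\epsilon$-dominated by a member of $\mathcal L$.

### C. The $LW$-$k$-means Objective

After the factors $1/n$ and $1/p^2$ of [1] are absorbed into the parameters, the objective is
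$$\Phi(\sigma,w)=\sum_l (w_l^\beta+\lambda w_l)D_l(\sigma)-\alpha\sum_l w_l,\qquad w\ge0,$$
where $\alpha,\lambda>0$ and $\beta\ge2$ is even. When discussing $\Phi$ we assume that all dispersions are positive, since otherwise it is unbounded below. By [1], the best weight for a feature of dispersion $D$ is
$$w_\lambda(D)=\Big[\frac1\beta\Big(\frac\alpha D-\lambda\Big)_+\Big]^{1/(\beta-1)}.$$
Hence $\min_w\Phi(\sigma,w)=-G(\sigma)$, where
$$G(\sigma)=\sum_l\varphi(D_l(\sigma)),\qquad \varphi(D)=\max_{w\ge0}\{\alpha w-(w^\beta+\lambda w)D\}.$$
The function $\varphi$ is convex and nonincreasing, and it vanishes for $D\ge\alpha/\lambda$.

## III. The Pareto Set Theorem

**Theorem III.1.** *For $0<\epsilon\le1$, an $\epsilon$-Pareto set can be computed deterministically within the following bounds.*

1. *For metric features, its size is $N^{O(k^7/\epsilon^2)}$ and the time is $N^{O(k^7\epsilon^{-2}\log(2/\epsilon))}$.*
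2. *For real features, its size is $f(k,\epsilon)N^{O(k/\epsilon^2)}$ and the time is $f(k,\epsilon)N^{O(k\epsilon^{-2}\log(k/\epsilon))}$.*

The proof occupies Section IV.

**Remark 1.** Features valued in a Hilbert space and given by rational Gram matrices are covered as well. The mean of $r=\lceil1/\epsilon\rceil$ independent uniform points of a cluster has expected cost $1+1/r$ times that of the centroid [8]. Let $M_l$ consist of all means of $r$ data points, with repetition. An $\epsilon$-Pareto set for this finite instance is a $3\epsilon$-Pareto set for the original one.

**Remark 2.** Let $\Psi\geq 0$ be nondecreasing in each argument and homogeneous of degree one. The best member of an $\epsilon$-Pareto set minimizes $\Psi(D(\sigma))$ within a factor $1+\epsilon$. For fixed $k$, this gives polynomial-time approximation schemes for $WK$-means [3], for its grouped-feature and multiple-kernel forms, and for the sum of the $s$ smallest dispersions [5]. It also covers the maximum and the median of the dispersions, which are not minima of weighted sums.

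**Theorem III.2.** *Let $\mathcal L$ be an $\epsilon$-Pareto set. The following hold for all $\alpha,\lambda,\beta$ simultaneously.*

1. *Let $\hat\sigma$ maximize $G$ over $\mathcal L$, and let $\hat w_l=w_\lambda(D_l(\hat\sigma))$. For every $(\sigma,w)$,*
$$\Phi(\hat\sigma,\hat w)\le\Phi(\sigma,w)+\epsilon\sum_l(w_l^\beta+\lambda w_l)D_l(\sigma).\tag{1}$$
*For a global minimizer $(\sigma^*,w^*)$, the last term is at most $\epsilon\alpha\|w^*\|_1$. If $\|w^*\|_1\le1$, as under the calibration of $\alpha$ in [1], then $\Phi+\alpha$ is minimized within a factor $1+\epsilon$.*

2. *For every $\sigma$ there is $\tilde\sigma\in\mathcal L$, independent of the parameters, such that*
$$w_{\lambda/(1+\epsilon)}(D_l(\tilde\sigma))\ge(1+\epsilon)^{-1/(\beta-1)}\,w_\lambda(D_l(\sigma))\qquad\text{for all }l.$$
*Thus every feature selected by $\sigma$ at $\lambda$ is selected by $\tilde\sigma$ at $\lambda/(1+\epsilon)$.*

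3. *Let $\mathcal L^*=\{\sigma\in\mathcal L:\sum_l\varphi(D_l(\sigma)/(1+\epsilon))\ge G(\hat\sigma)\}$. If $D_l(\sigma)\ge(1+\epsilon)\alpha/\lambda$ for all $\sigma\in\mathcal L^*$, then feature $l$ has weight zero in every global minimizer.*

*Proof.* Let $\tilde\sigma\in\mathcal L$ $\epsilon$-dominate $\sigma$. Then $\Phi(\hat\sigma,\hat w)\le\Phi(\tilde\sigma,w)$, which gives (1). At a global minimizer, the sum in (1) equals $\Phi(\sigma^*,w^*)+\alpha\|w^*\|_1$, and $\Phi(\sigma^*,w^*)\le\Phi(\sigma^*,0)=0$. This proves part 1.

Part 2 follows from
$$\frac{\alpha}{D_l(\tilde\sigma)}-\frac{\lambda}{1+\epsilon}\ge\frac1{1+\epsilon}\Big(\frac{\alpha}{D_l(\sigma)}-\lambda\Big).$$

For part 3, a member of $\mathcal L$ that $\epsilon$-dominates $\sigma^*$ belongs to $\mathcal L^*$, because $\varphi$ is nonincreasing and $G(\sigma^*)\ge G(\hat\sigma)$. Hence $D_l(\sigma^*)\ge\alpha/\lambda$. ∎

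## IV. The List Algorithm and its Correctness

The algorithm first determines approximate centers and dispersions for all the features, without finding the partition. It then finds a partition that attains them.

**Definition IV.1.** A *plan* consists of centers $z_l=(z_{1,l},\dots,z_{k,l})\in M_l^k$ and a budget $b_l>0$ for each feature $l$. An assignment $\sigma$ *meets* the plan if $F_l(\sigma,z_l)\le b_l$ for all $l$. The plan *$\eta$-fits* $\sigma^*$ if $\sigma^*$ meets it and, for all $l$,
$$b_l\le(1+\eta)B_l,\qquad\text{where }B_l:=\max\{D_l(\sigma^*),\tau\}.$$

Throughout, $\eta\in(0,1]$ is the reciprocal of an integer.

> **Algorithm 1: The List Algorithm**
>
> 1. Set $\eta=1/\lceil3/\epsilon\rceil$ and generate the plans of Theorem IV.2 (metric features) or Theorem IV.3 (real features).
> 2. Apply Theorem IV.1 to each plan.
> 3. Output all the assignments returned.

### A. From a Plan to a Partition

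Given a plan, define
$$e_{i,j,l}=\sqrt{\frac{d_l(x_{i,l},z_{j,l})}{b_l}},\qquad C_l(\sigma)=\sum_i e_{i,\sigma(i),l}^2,\qquad \rho(j,j')^2=\max_l\frac{d_l(z_{j,l},z_{j',l})}{b_l}.$$
The triangle inequality gives
$$|e_{i,j,l}-e_{i,j',l}|\le\rho(j,j').\tag{2}$$

**Lemma IV.1.** *Suppose that $\sigma^*$ meets the plan. Let $\kappa\ge1$, and let $\omega_l\ge0$ satisfy $\sum_l\omega_l\le\kappa$ and*
$$\sum_l\omega_l\frac{d_l(z_{j,l},z_{j',l})}{b_l}\ge\rho(j,j')^2\qquad\text{for all }j,j'.\tag{3}$$
*Let $\sigma_0$ minimize $\sum_l\omega_lC_l(\sigma)$, which can be done point by point. Put $\rho_i=\rho(\sigma_0(i),\sigma^*(i))$. Then*
$$\sum_i\rho_i^2\le4\kappa,\qquad C_l(\sigma_0)\le9\kappa\quad\text{for all }l.$$

*Proof.* By (3), the triangle inequality and the choice of $\sigma_0$,
$$\sum_i\rho_i^2\le2\sum_l\omega_l\big(C_l(\sigma_0)+C_l(\sigma^*)\big)\le4\sum_l\omega_lC_l(\sigma^*)\le4\kappa.$$
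By (2) and Minkowski's inequality, $\sqrt{C_l(\sigma_0)}\le1+2\sqrt\kappa\le3\sqrt\kappa$. ∎

**Theorem IV.1.** *Let $\kappa=k^2$ for metric features and $\kappa=k$ for real features. Given a plan, one can deterministically either find $\sigma$ with $F_l(\sigma,z_l)\le(1+\eta)b_l$ for all $l$, or correctly report that no assignment meets the plan. The time is $(2p)^{O(\kappa\eta^{-2}\log(k/\eta))}$ times a polynomial in the lengths of the data and the plan.*

*Proof.* We analyze the procedure assuming that some $\sigma^*$ meets the plan. Set
$$\gamma=\eta/10,\qquad L=\lceil\log_2(2p)\rceil,\qquad\theta^2=\frac{\gamma^2}{8L},\qquad h=\Big\lceil\frac{4\kappa}{\theta^2}\Big\rceil.$$

**Step 1.** *An assignment $\sigma_0$ as in Lemma IV.1 can be computed.*

*Proof of Step 1.* Minimize $\sum_l\omega_l$ subject to (3) by linear programming. Giving weight one to a maximizing feature for each pair $j,j'$ shows that the optimum is at most $k^2$.

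For real features we use the argument of [18]. Put $\zeta_l=z_l/\sqrt{b_l}\in\mathbb R^k$. If all $\zeta_l$ vanish, take $\omega=0$. Otherwise, choose a probability vector $\pi$ maximizing the determinant of $\Sigma=\sum_l\pi_l\zeta_l\zeta_l'$ on the span of the $\zeta_l$. Differentiating $\log\det\Sigma$ toward the point mass at $l$ gives $\zeta_l'\Sigma^{-1}\zeta_l\le k$. By Cauchy–Schwarz, $(v'\zeta_l)^2\le k\,v'\Sigma v$ for all $v$. Taking $v$ to be a difference of two coordinate vectors shows that $\omega=k\pi$ satisfies (3).

If the resulting $\sigma_0$ has $C_l(\sigma_0)>9\kappa$ for some $l$, we report that the plan cannot be met.

**Step 2.** *After $(2p)^{O(\kappa\eta^{-2}\log(k/\eta))}$ guesses, we have label sets $J_i$ with two properties. Each $J_i$ is either a singleton or equals $\{j:\rho(\sigma_0(i),j)\le\theta\}$. Some $\sigma_1$ with $\sigma_1(i)\in J_i$ for all $i$ satisfies $C_l(\sigma_1)\le1+4\gamma$ for all $l$.*

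*Proof of Step 2.* The set $\mathcal F=\{i:\rho_i>\theta\}$ has at most $h$ elements. Since $h$ grows like $\log p$, we cannot afford to guess $\mathcal F$ among all subsets of the data. Instead, consider the computable sets
$$U_l=\{i:e_{i,\sigma_0(i),l}^2>\gamma/h\},\qquad |U_l|\le9\kappa h/\gamma.$$
Start from $U=\emptyset$. As long as some $l$ satisfies
$$\sum_{i\in(\mathcal F\cap U_l)\setminus U}\rho_i^2>\gamma^2,$$
add $U_l$ to $U$. Because $\sum_i\rho_i^2\le4\kappa$, this stops after at most $4\kappa/\gamma^2$ rounds. Then $|U|\le36\kappa^2h/\gamma^3$.

Let $\sigma_1$ agree with $\sigma_0$ on $\mathcal F\setminus U$ and with $\sigma^*$ elsewhere. Fix $l$. The points of $\mathcal F\setminus(U\cup U_l)$ contribute at most $h\cdot\gamma/h=\gamma$ to $C_l(\sigma_1)$. For every other point, (2) gives
$$e_{i,\sigma_1(i),l}\le e_{i,\sigma^*(i),l}+\rho_i\mathbf 1\{i\in(\mathcal F\cap U_l)\setminus U\}.$$
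Minkowski's inequality and the stopping rule yield $C_l(\sigma_1)\le(1+\gamma)^2+\gamma\le1+4\gamma$.

Guess the features used to build $U$, the set $\mathcal F\cap U$, and the values of $\sigma^*$ on that set. The number of possibilities is at most
$$(p+1)^{4\kappa/\gamma^2}\big(36\,e\,k\kappa^2/\gamma^3\big)^h,$$
which is within the stated bound. Put $J_i=\{\sigma^*(i)\}$ for $i\in\mathcal F\cap U$, and $J_i=\{j:\rho(\sigma_0(i),j)\le\theta\}$ otherwise. Then $\sigma_1(i)\in J_i$ for all $i$.

**Step 3.** *From these sets one can compute $\sigma$ with $C_l(\sigma)\le1+\eta$ for all $l$.*

*Proof of Step 3.* By Step 2, linear programming finds probability vectors $(\pi_{i,j})_{j\in J_i}$ with $\sum_{i,j}\pi_{i,j}e_{i,j,l}^2\le1+4\gamma$ for all $l$. Draw the labels $\sigma(i)$ independently from them. By (2), each $e_{i,\sigma(i),l}$ lies in an interval of length $2\theta$. Lemma II.2 with $t=L/\gamma$ gives
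$$\mathbb E\sum_le^{tC_l(\sigma)}\le p\,e^{t(1+\gamma)(1+4\gamma)}.$$
Fix the labels one at a time, each time minimizing the conditional expectation of the sum. That expectation is a sum of $p$ explicit products. Evaluating it to relative accuracy $1/(10n)$ loses at most a factor $2$ over all $n$ choices. The final assignment satisfies
$$C_l(\sigma)\le(1+\gamma)(1+4\gamma)+\frac{\ln(2p)}t\le1+10\gamma=1+\eta.$$

We return the first assignment found that satisfies all these inequalities. If no guess produces one, then no assignment meets the plan. ∎

### B. Plans for Metric Features

**Theorem IV.2.** *For metric features, one can compute in time $N^{O(k^7/\eta^2)}$ a list of plans such that every assignment is $\eta$-fitted by one of them.*

*Proof.* Fix $\sigma^*$, with optimal centers $z_l^*$, and put $K=9k^2$.

**Step 1.** *After $N^{O(k^3)}$ guesses, we have $\sigma_0$ with $D_l(\sigma_0)\le KB_l$ for all $l$.*

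*Proof of Step 1.* The assignment $\sigma^*$ meets the unknown plan $(z_l^*,B_l)_l$. For each pair $j\ne j'$, choose a feature attaining $\rho(j,j')$ for this plan. Let $W$ be the set of chosen features, so that $|W|\le k^2/2$. Guess $W$ and, for each $l\in W$, the centers $z_l^*$ and the power of two $\bar B_l\in[B_l,2B_l)$.

Put $\omega_l=2B_l/\bar B_l\in(1,2]$ on $W$ and $\omega_l=0$ elsewhere. These weights satisfy the hypotheses of Lemma IV.1 with $\kappa=k^2$. The function to be minimized is $\sum_{l\in W}2F_l(\sigma,z_l^*)/\bar B_l$, which involves only guessed quantities.

**Step 2.** *After $N^{O(k^7/\eta^2)}$ further guesses, we can estimate*
$$F_l^+(z):=\max\{F_l(\sigma^*,z),\tau\}$$
*to relative error $\eta/3$, for all $l$ and all $z\in M_l^k$.*

*Proof of Step 2.* Guess the counts $n_{g,j}=|\{i:\sigma_0(i)=g,\ \sigma^*(i)=j\}|$. Fix $l$ and $z$, and let $y\in M_l^k$ be optimal centers for $\sigma_0$ in feature $l$. Define the computable quantities
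$$\Delta=\sum_{g,j}n_{g,j}\,d_l(y_g,z_j),$$
$$\chi_{i,j}=d_l(x_{i,l},z_j)-d_l(x_{i,l},y_{\sigma_0(i)})-d_l(y_{\sigma_0(i)},z_j).$$
Then
$$F_l(\sigma^*,z)=D_l(\sigma_0)+\Delta+\sum_i\chi_{i,\sigma^*(i)}.\tag{4}$$
Since $\sqrt{d_l}$ is a metric,
$$\chi_{i,j}^2\le4\,d_l(x_{i,l},y_{\sigma_0(i)})\,d_l(y_{\sigma_0(i)},z_j),\qquad \sqrt\Delta\le\sqrt{D_l(\sigma_0)}+\sqrt{F_l(\sigma^*,z)}.\tag{5}$$

Consider arrays indexed by the pairs $(i,j)$ with $n_{\sigma_0(i),j}>0$, with the inner product
$$\langle u,v\rangle=\sum_{i,j}\frac{u_{i,j}v_{i,j}}{n_{\sigma_0(i),j}}.$$
The unknown array $u_{i,j}=\mathbf 1\{\sigma^*(i)=j\}$ does not depend on $(l,z)$, and $\|u\|^2\le k^2$. The last sum in (4) equals $\langle u,a\rangle$, where $a_{i,j}=n_{\sigma_0(i),j}\chi_{i,j}$. By (5) and the bound $D_l(\sigma_0)\le KB_l\le KF_l^+(z)$,
$$\|a\|\le2\sqrt{D_l(\sigma_0)\,\Delta}\le4KF_l^+(z).$$

There are at most $N^{k+1}$ arrays $a$, one for each $(l,z)$. Apply Lemma II.1 to them with $R=k^2$ and $\gamma=\eta/(12K)$. It lists $N^{O(k^7/\eta^2)}$ candidates for $\hat u$. For the correct candidate,
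$$\hat F_l(z)=\max\{D_l(\sigma_0)+\Delta+\langle\hat u,a\rangle,\ \tau\}$$
differs from $F_l^+(z)$ by at most $(\eta/3)F_l^+(z)$. This proves Step 2.

To finish, let $z_l$ minimize $\hat F_l$, and put $b_l=\hat F_l(z_l)/(1-\eta/3)$. Since $\min_zF_l^+(z)=B_l$,
$$F_l(\sigma^*,z_l)\le b_l\le\frac{1+\eta/3}{1-\eta/3}B_l\le(1+\eta)B_l.\qquad∎$$

### C. Plans for Real Features

For real features a different construction gives the optimal exponent. Fix $\sigma^*$ with no empty cluster. Let $x_l\in\mathbb R^n$ be the column of feature $l$, and let $\Pi$ be the orthogonal projection onto the span of the $k$ cluster indicators. Then $D_l(\sigma^*)=\|(I-\Pi)x_l\|^2$. Let $s_l$ be the power of two with $B_l\le s_l^2<4B_l$, and put $\xi_l=x_l/s_l$.

The next lemma says that ridge regression on $4k$ suitable features explains every feature as well as $\sigma^*$ does, up to a constant factor.

**Lemma IV.2.** *There is an $n\times4k$ matrix $A$, with columns taken from $\{\xi_l\}$ and repetition allowed, such that*
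$$x_l'(I+AA')^{-1}x_l\le12B_l\qquad\text{for all }l.$$

*Proof.* Choose $A$ to maximize $\det(I+AA')=\det(I+A'A)$. The columns of $E=(I-\Pi)A$ have norm at most one, so $\operatorname{tr}(I+E'E)\le8k$. By the arithmetic–harmonic mean inequality, $\operatorname{tr}(I+E'E)^{-1}\ge2k$.

Since $A'A=E'E+A'\Pi A$, the matrix $(I+E'E)^{-1}-(I+A'A)^{-1}$ has rank at most $k$ and lies between $0$ and $I$. Thus $\operatorname{tr}(I+A'A)^{-1}\ge k$, and some diagonal entry of $(I+A'A)^{-1}$ is at least $1/4$. Let $A_-$ be $A$ without the corresponding column. Cramer's rule gives
$$\det(I+AA')\le4\det(I+A_-A_-').$$
Replacing that column by $\xi_l$ cannot increase the determinant, so
$$\det(I+A_-A_-')\big(1+\xi_l'(I+A_-A_-')^{-1}\xi_l\big)\le\det(I+AA').$$
Hence $\xi_l'(I+AA')^{-1}\xi_l\le\xi_l'(I+A_-A_-')^{-1}\xi_l\le3$. Multiply by $s_l^2<4B_l$. ∎

**Theorem IV.3.** *For real features, one can compute in time $f(k,\eta)N^{O(k/\eta^2)}$ a list of plans such that every assignment without empty clusters is $\eta$-fitted by one of them.*

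*Proof.* Guess the matrix $A$ of Lemma IV.2, for which there are $N^{O(k)}$ possibilities. Compute $r_l=(I+AA')^{-1}x_l$ and $c_l=A'r_l$, and let $y_l$ be their concatenation. Then
$$x_l=r_l+Ac_l,\qquad\|y_l\|^2=x_l'(I+AA')^{-1}x_l\le12B_l.\tag{6}$$
Put $\gamma=\eta/200$. As before, $E=(I-\Pi)A$, so $\|E\|_F^2\le4k$.

**Step 1.** *After $f(k,\eta)N^{O(k/\eta^2)}$ guesses, we have numbers $\hat B_l$ with $|\hat B_l-B_l|\le36\gamma B_l$ for all $l$.*

*Proof of Step 1.* By (6),
$$D_l(\sigma^*)=\|r_l\|^2+\big(-r_l'\Pi r_l+2r_l'Ec_l\big)+c_l'E'Ec_l.$$
The first term is known. The $4k\times4k$ matrix $E'E$ has entries in $[-1,1]$, so we can guess it to within $\gamma$ in operator norm among $f(k,\eta)$ possibilities. This gives the last term to within $12\gamma B_l$.

The middle term is the Frobenius inner product of $u=(\Pi,E)$ with $a_l=(-r_lr_l',\,2r_lc_l')$. Here $\|u\|^2\le5k$ and $\|a_l\|\le2\|y_l\|^2\le24B_l$. After $(2p+1)^{15k/\gamma^2}$ guesses, Lemma II.1 gives this term to within $24\gamma B_l$. Let $\hat B_l$ be the larger of $\tau$ and the resulting estimate of $D_l(\sigma^*)$.

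**Step 2.** *After $f(k,\eta)N^{O(k/\eta^2)}$ guesses, we have centers $z_l$ with $F_l(\sigma^*,z_l)\le(1+\gamma)B_l$ for all $l$.*

*Proof of Step 2.* Guess the cluster sizes $n_j$, and give $\mathbb R^k$ the inner product $\langle z,v\rangle_*=\sum_jn_jz_jv_j$. Let $H$ be the $k\times n$ matrix that takes cluster means. Then
$$F_l(\sigma^*,z)=D_l(\sigma^*)+\|z-Hx_l\|_*^2.\tag{7}$$

In each cluster, guess a point whose row in $E$ is shortest. Let $\bar A$ and $\bar E$ consist of the corresponding $k$ rows of $A$ and $E$. Then $\bar A$ is known and $HA=\bar A-\bar E$. By (6),
$$Hx_l=\bar Ac_l+Ty_l,\qquad T=[\,H,\ -\bar E\,].$$
On matrices with $k$ rows, use the Frobenius inner product in which row $j$ has weight $n_j$. Then $\|H\|^2=k$, and $\|\bar E\|^2\le\|E\|_F^2$ by the choice of the points. Hence $\|T\|^2\le5k$. Moreover,
$$\langle T,vy_l'\rangle=\langle Ty_l,v\rangle_*,\qquad\|vy_l'\|=\|v\|_*\|y_l\|.$$

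Let $\mathcal V$ consist of the nonzero vectors with $v_j=t_j/\lceil\sqrt{n_j}\rceil$, where the $t_j$ are integers with $|t_j|\le2k$. Rounding shows that every $z$ with $\|z\|_*=k$ is within $\sqrt k/2$ of a member of $\mathcal V$. Thus, for every $z\in\mathbb R^k$, some $v\in\mathcal V$ satisfies $\langle z,v\rangle_*\ge\frac12\|z\|_*\|v\|_*$.

Apply Lemma II.1 to the matrices $vy_l'$, with $v\in\mathcal V$ and $l\le p$. For the correct candidate $\hat T$,
$$\|(T-\hat T)y_l\|_*\le2\gamma\|y_l\|\qquad\text{for all }l.$$
Put $z_l=\bar Ac_l+\hat Ty_l$. By (6) and (7), $F_l(\sigma^*,z_l)\le(1+48\gamma^2)B_l\le(1+\gamma)B_l$. This proves Step 2.

Finally, put $b_l=(1+\gamma)\hat B_l/(1-36\gamma)$. Then
$$F_l(\sigma^*,z_l)\le b_l\le\frac{(1+\gamma)(1+36\gamma)}{1-36\gamma}B_l\le(1+\eta)B_l.\qquad∎$$

### D. Proof of Theorem III.1

It suffices to dominate each $\sigma^*$ without empty clusters. One of the plans of Algorithm 1 $\eta$-fits $\sigma^*$. For that plan, Theorem IV.1 returns $\sigma$ with
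$$D_l(\sigma)\le(1+\eta)^2B_l\le(1+\epsilon)B_l\qquad\text{for all }l.$$
If $D_l(\sigma^*)>0$, then $B_l=D_l(\sigma^*)$. Otherwise $D_l(\sigma)\le2\tau$, which forces $D_l(\sigma)=0$. Thus $\sigma$ $\epsilon$-dominates $\sigma^*$.

Each plan contributes at most one assignment, which gives the size bounds. Multiplying the number of plans by the time in Theorem IV.1 gives the time bounds. ∎

## V. Optimality of the Exponent

The first lower bound is unconditional.

**Theorem V.1.** *Let $k\ge2$ and $0<\epsilon\le1/9$. For infinitely many $p$, there is a dataset with $p$ real features, entries in $\{0,\pm1\}$ and $n=O(p/\epsilon)$, on which every $\epsilon$-Pareto set has at least*
$$c(k,\epsilon)\,p^{k/(648\epsilon^2)}$$
*members, where $c(k,\epsilon)>0$.*

*Proof.* See Appendix C. ∎

These datasets have $N=O(p^2/\epsilon)$. For real features, the worst-case size of a smallest $\epsilon$-Pareto set is therefore $N^{\Theta(k/\epsilon^2)}$, up to factors depending only on $k$ and $\epsilon$.

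One might hope to remove $k$ from the exponent when only one objective is of interest. This is possible for ordinary $k$-means, which has a randomized scheme running in time $f(k,\epsilon)np$ [9]. For $LW$-$k$-means it is not.

**Theorem V.2.** *Fix $\beta$ and assume the Exponential Time Hypothesis. No algorithm that is given real features and $k,\epsilon,\alpha,\lambda$ can find a pair $(\hat\sigma,\hat w)$ satisfying (1) for all $(\sigma,w)$ in time $f(k,\epsilon)N^{o(k)}$.*

*Proof.* See Appendix D. ∎

## VI. Conclusion and Future Works

For a fixed number of clusters, polynomially many partitions capture every trade-off among arbitrarily many features, and they can be found in polynomial time. This gives global guarantees for feature-weighted clustering with no assumption on the data.

The result is a statement about complexity. Its constants are large, and we do not propose Algorithm 1 as a practical replacement for the heuristic of [1]. The best exponent for metric features remains open. So does the case of dissimilarities such as $|x-z|^q$ with $q>2$, whose square root is not a metric. Weights that vary from cluster to cluster also lie outside our theorem.

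## Appendix: Proofs of the Remaining Lemmas and Theorems

### A. Proof of Lemma II.1

For each nonzero $a\in\mathcal A$, let $\nu(a)$ be the power of two in $[\|a\|,2\|a\|)$. Call the vectors $\pm\gamma a/(2\nu(a))$ *moves*. Their norms lie in $(\gamma/4,\gamma/2]$. List all sums of at most $3R/\gamma^2$ moves.

Start from $\hat u=0$. If the required inequality fails for some $a$, then some move $v$ has $\langle u-\hat u,v\rangle>\gamma\|v\|$. Adding $v$ to $\hat u$ decreases $\|u-\hat u\|^2$ by more than
$$2\gamma\|v\|-\|v\|^2\ge3\gamma^2/8.$$
The process therefore stops within $3R/\gamma^2$ moves. ∎

### B. Proof of Lemma II.2

Write $Y=\mu+X$ with $\mu=\mathbb EY$. By Cauchy–Schwarz,
$$\mathbb Ee^{tY^2}\le e^{t\mu^2}\big(\mathbb Ee^{4t\mu X}\big)^{1/2}\big(\mathbb Ee^{2tX^2}\big)^{1/2}.$$
Hoeffding's lemma gives $\mathbb Ee^{4t\mu X}\le e^{8t^2\mu^2\theta^2}=e^{\gamma t\mu^2}$. Also $0\le2tX^2\le\gamma$, and $e^y\le1+(1+\gamma)y$ on $[0,\gamma]$. Hence $\mathbb Ee^{2tX^2}\le e^{2t(1+\gamma)\mathbb EX^2}$. The claim follows from $\mathbb EY^2=\mu^2+\mathbb EX^2$. ∎

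### C. Proof of Theorem V.1

Let $q=\lfloor k/2\rfloor$, and let $t$ be the largest odd integer not exceeding $1/(72\epsilon^2)$. Then $q\ge k/3$ and $t\ge1/(216\epsilon^2)$. Take $m=2^r$ with $r\ge t$, and $M=\lceil2m/\epsilon\rceil$.

*The data.* There are $q$ blocks of points. Each has $M$ plus points, $M$ minus points and $m$ free points indexed by $u\in\mathbb F_2^r$. If $k$ is odd, add one point outside all blocks.

For each block and each $v\in\mathbb F_2^r$, create a feature. It equals $1$ on the plus points, $-1$ on the minus points, $(-1)^{u\cdot v}$ at the free point $u$, and $0$ outside the block. Add the indicator of each block as a further feature. Thus $p=q(m+1)$ and $n=O(p/\epsilon)$.

*The targets.* In each block, choose an ordered $t$-tuple of linearly independent vectors $v$. There are at least $(m/2)^{qt}$ joint choices. Split each block in two according to the majority sign of its $t$ chosen features, and make the extra point a singleton. Call this partition $\sigma^*$.

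On a uniform free point, the chosen features are independent uniform signs $X_1,\dots,X_t$. The Khintchine inequality $\mathbb E|\sum_iX_i|\ge\sqrt{t/2}$ [21] shows that each of them has correlation at least $1/\sqrt{2t}\ge6\epsilon$ with the majority. Using the centers $\pm1$ in the block and $0$ elsewhere, each chosen feature has
$$D_l(\sigma^*)\le2m(1-6\epsilon).$$

*One partition dominates few targets.* Let $\sigma$ $\epsilon$-dominate $\sigma^*$. The block indicators have dispersion zero, so no cluster of $\sigma$ meets both a block and its complement. Every chosen feature has $D_l(\sigma)\le2m$, whereas an unsplit block would give $D_l(\sigma)\ge2M$. Hence each block consists of exactly two clusters.

Fix a chosen feature. A cluster with $a$ points of its majority sign and $b\le a$ points of the other sign has dispersion $4ab/(a+b)\ge2b$. The two clusters therefore contain at most $m$ minority points in total. It follows that their majority signs are opposite, and that the positive cluster contains at least $M-m>M/2$ plus points. So the sign attached to each cluster is determined by $\sigma$ alone. Let $s:\mathbb F_2^r\to\{\pm1\}$ give the sign of the cluster of each free point.

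In both clusters, $b/a\le m/(M-m)\le\epsilon$, so the dispersion is at least $4b/(1+\epsilon)$. The number of $u$ with $s(u)\ne(-1)^{u\cdot v}$ is thus at most
$$(1+\epsilon)^2\,\frac{m(1-6\epsilon)}2\le\frac{m(1-3\epsilon)}2.$$
Equivalently, the Fourier coefficient of $s$ at $v$ is at least $3\epsilon$. By Parseval's identity, at most $1/(9\epsilon^2)$ vectors $v$ have this property.

A single $\sigma$ therefore serves at most $(9\epsilon^2)^{-qt}$ joint choices. Every $\epsilon$-Pareto set has at least $(9\epsilon^2m/2)^{qt}$ members. Since $m\ge p/k$ and $qt\ge k/(648\epsilon^2)$, the theorem follows. ∎

### D. Proof of Theorem V.2

Under the Exponential Time Hypothesis, one cannot decide in time $f(h)|V|^{o(h)}$ whether a graph $(V,\mathcal E)$ has a clique of size $h$ [22]. Let $h\ge4$ and $k=h+1$. We choose an integer $T$ below, depending only on $k$ and $\beta$. Let $Q$ be the least prime that is at least $\max\{4k,T|\mathcal E|\}$.

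*The data.* The points are the vertices and the $Q^2$ pairs $(u,v)\in\mathbb F_Q^2$. Each edge has $T$ features, and all features receive distinct labels $l\in\mathbb F_Q$. Feature $l$ equals $Q^2$ at the two ends of its edge and $0$ at the other vertices. At the pair $(u,v)$ it equals
$$\big((u+lv)\bmod Q\big)-\frac{Q-1}2.$$
On a uniform pair, distinct features are pairwise independent and centered. Their restrictions to the pairs are therefore orthogonal, with common squared norm $S=Q^2(Q^2-1)/12$.

Set $\alpha=2S$ and $\lambda=1$. Then $\varphi(Sx)=S\psi(x)$, where $\psi$ is convex, nonincreasing and depends only on $\beta$. Moreover, $\psi(1)>0$ and $\psi(x)=0$ for $x\ge2$.

*An upper bound on $G$.* Say that $\sigma$ *isolates* an edge if the clusters containing its ends contain no other points. A feature of a non-isolated edge has $D_l(\sigma)\ge(Q^2-Q/2)^2/2\ge2S$, and contributes nothing to $G(\sigma)$.

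Restrict $\sigma$ to the pairs, and write the dispersion of feature $l$ there as $S(1-\delta_l)$. Then $D_l(\sigma)\ge S(1-\delta_l)$ and $\delta_l\ge0$. Bessel's inequality gives $\sum_l\delta_l\le k$.

Any $k$ centers are within $Q/(8k)$ of at most $Q/4+k\le Q/2$ of the $Q$ values that a feature takes on the pairs. Hence $S(1-\delta_l)\ge Q^4/(128k^2)$, so $1-\delta_l\ge1/(11k^2)$. By convexity, $\psi(1-\delta_l)\le\psi(1)+C\delta_l$ for some $C=C(k,\beta)$.

Choose $T$ with $T\psi(1)\ge2Ck$. If $\sigma$ isolates fewer than $\binom h2$ edges, then
$$G(\sigma)\le ST\Big(\binom h2-\frac12\Big)\psi(1).\tag{8}$$

*Finding the clique.* Choose $\epsilon=\epsilon(k,\beta)>0$ with
$$\binom h2\psi(1+\epsilon)>\Big(\binom h2-\frac12\Big)\psi(1).$$
Suppose that there is a clique of size $h$. Make its vertices singletons and put all other points in one cluster. Then $T\binom h2$ features have dispersion exactly $S$. Optimizing over $w$ in (1) gives $G(\hat\sigma)\ge ST\binom h2\psi(1+\epsilon)$. By (8), $\hat\sigma$ isolates at least $\binom h2$ edges.

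Suppose that $\hat\sigma$ has $a$ clusters consisting of one vertex and $b$ clusters consisting of two vertices. The pairs occupy at least one cluster, so $a+b\le h$. At most $\binom a2+b$ edges are isolated, and for $h\ge4$ this is less than $\binom h2$ unless $a=h$. The singleton vertices of $\hat\sigma$ therefore form a clique of size $h$.

Checking them decides the clique problem. Since $N\le(kT|V|)^{O(1)}$, a running time of $f(k,\epsilon)N^{o(k)}$ would contradict [22]. ∎
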